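# A Square-Root Law for Memory and Communication in Repeated Federated Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated-learning algorithms are commonly compared by how many model-sized vectors they store and how many they communicate. We determine how these resources trade against each other when clients solve $T$ least-squares problems in $\mathbb R^n$ with the same features and different labels. We assume that the Hessian has condition number at most $\kappa$, and that the singular values of the features are no more crowded near zero than those of a square Gaussian matrix. If $S$ bits may be kept between problems, the optimal communication per client at inverse-polynomial accuracy is

$$\widetilde\Theta\Big(n\cdot\min\big\{T\sqrt\kappa,\ n+Tn/\sqrt S\big\}\Big)\ \text{bits}.$$

This holds for between $\log n$ and $n$ clients, for $\kappa\ge\operatorname{polylog}n$, and for $S$ from one vector up to $n^2/\operatorname{polylog}n$ bits. Over a long sequence of problems, $s$ stored vectors therefore reduce the cost per problem to $\min\{\sqrt\kappa,\sqrt{n/s}\}$ vectors, and no further, up to logarithmic factors. The upper bound uses a two-term recursion to regenerate a preconditioner that is too large to store. The lower bound covers all randomized protocols, with arbitrary messages and unlimited local computation.

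## 1 Introduction

Many federated-learning algorithms keep auxiliary variables that summarize the data of other clients. Examples are the control variates of SCAFFOLD (Karimireddy et al., 2020) and the gradient corrections of FedLin (Mitra et al., 2021). Liu, Wang, and Wang (2026) replace such variables by a two-term recursion, FedRecu, which recomputes gradients from stored model parameters. They compare algorithms by two counts: vectors stored and vectors communicated.

Such a comparison leaves open how much communication a stored vector can save. The question is most direct when the features stay fixed and the labels change, as in multi-output regression or repeated retraining of a linear head. A server that keeps the whole Hessian needs one round per problem. A server that keeps nothing can run an accelerated method for about $\sqrt\kappa$ rounds. Between these extremes lie preconditioners, quasi-Newton matrices, recycled subspaces, and arbitrary nonlinear summaries.

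We resolve this trade-off, up to logarithmic factors, for the class of problems in Section 2. The contributions are as follows.

- **New Algorithm:** Under a condition on the small singular values (Assumption 2), $s$ stored vectors suffice for $\widetilde O(\sqrt{n/s})$ rounds per problem, after $\widetilde O(n)$ rounds of setup. Storing $s$ eigenvectors gives $\widetilde O(n/s)$. Our algorithm stores a small core matrix and recomputes the long vectors when they are needed.
- **Unconditional Lower Bound:** With at least $\log n$ clients, accuracy $1/n$, and the parameter ranges of Corollary 1, no protocol communicates less by more than a polylogarithmic factor. There is no span assumption, and no limit on local updates or on the number of rounds. For a fixed number $N\ge40$ of clients, the bound loses a further factor $n^{16/N}$.
- **Proof Technique:** A solution can be checked with $\widetilde O(n)$ bits per client, so a lower bound must separate finding from checking. We show that a short protocol cannot certify that a product of privately held rotations has few nearly fixed vectors. Solving enough least-squares problems would provide such a certificate.

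## 2 Preliminaries

**Notations** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma_1(A)\le\dots\le\sigma_n(A)$ for singular values in increasing order. Logarithms are natural. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log n$. The dimension $n$ always exceeds a sufficiently large absolute constant.

### 2.1 Problem Setting

Each of $N\le n$ clients holds a feature matrix $A_i$ with $n$ columns and polynomially many rows. In task $t=1,\dots,T$, client $i$ receives labels $b_i^t$. Let $A$ and $b^t$ be the stacked features and labels, with $\|b^t\|\le1$. The task is to minimize

$$f^t(x)=\sum_{i=1}^N\tfrac12\|A_ix-b_i^t\|^2. \tag{1}$$

It is *solved* if the server outputs $\hat x^t$ with $f^t(\hat x^t)-\min f^t\le\varepsilon$.

**Assumption 1.** *The features satisfy $\|A\|\le1$ and $\sigma_1(A)\ge\kappa^{-1/2}$.*

**Assumption 2.** *For some $K\in[1,n]$, they satisfy $\sigma_l(A)\ge l/(Kn)$ for $l=1,\dots,n$.*

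A normalized square Gaussian matrix satisfies Assumption 2 with probability close to one when $K$ is a large constant (Szarek, 1991). No similarity between clients is assumed.

Clients exchange bits with a server, and the bits already sent determine who speaks next. Randomness, local computation, and reading one's own data are free. Outputs are written in order and cannot be read back. A protocol has

- *cost* $B$ if each client sends and receives at most $B$ bits over all $T$ tasks;
- *memory* $S$ if all parties together retain at most $S$ bits from one task to the next.

## 3 Main Results

Section 3.1 describes the mechanism and Section 3.2 gives the algorithm. Sections 3.3 and 3.4 state the upper and lower bounds.

### 3.1 Recursion-Based Mechanism

Put $H=A^{\mathsf T}A$. Fix $\theta\in(0,1]$, and let $y=1+\theta^2$ and $\tau=n^{-20}$. Let $P_i$ be the Chebyshev polynomials of the first kind and $t_i=P_i(y)$. Let $d$ be the first index with $t_d\ge1/\tau$. Then $d=O(\theta^{-1}\log n)$ and $t_d\le4/\tau$.

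For vectors $x$ and $c$, define $\operatorname{Sweep}(x,c)=z_d/t_d$, where

$$z_0=x,\qquad z_1=yz_0-(Hz_0-c),\qquad z_{i+1}=2yz_i-z_{i-1}-2(Hz_i-t_ic). \tag{2}$$

For $c=0$ or $c=A^{\mathsf T}b^t$, each step is one round in which the server sums one vector from each client. The vectors $z_i-t_iH^{-1}c$ obey the Chebyshev recurrence, so

$$\operatorname{Sweep}(x,c)=H^{-1}c+F(x-H^{-1}c),\qquad F=P_d(yI-H)/P_d(y). \tag{3}$$

We have $\|F\|\le1$. On the eigenvectors of $H$ with eigenvalue at least $\theta^2$, the norm of $F$ is at most $\tau$.

Take $\theta=k/(Kn)$. By Assumption 2, one sweep removes the error outside a subspace of dimension $k$. A basis of that subspace would occupy $kn$ numbers. However, for a random matrix $\Omega$ with $\widetilde O(k)$ columns, the remaining error lies almost exactly in the range of $F\Omega$. One more sweep applies $F\Omega$ or its transpose. It therefore suffices to store the Gram matrix of $F\Omega$ in the inner product defined by $H$, which has $\widetilde O(k^2)$ entries.

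### 3.2 Algorithm Description

Let $k=\lfloor c_0\sqrt S/\log^{3/2}n\rfloor$ for a small absolute constant $c_0$, and let $\ell=\lceil 64k\log n\rceil$. Take the smallest $\pm1$ Walsh–Hadamard matrix of order at least $n$. Multiply its rows by independent random signs, select $\ell$ distinct columns uniformly, and keep the first $n$ rows. Call the result $\Omega$. It is described by $O(n+\ell\log n)$ bits.

> **Algorithm 1**
>
> **Initialization:** Set $\theta=k/(Kn)$. Compute $G=\Omega^{\mathsf T}FHF\Omega$ one column at a time, using $Fv=\operatorname{Sweep}(v,0)$. The server stores $G$ and the description of $\Omega$.
>
> **for** $t=1$ **to** $T$, with $c=A^{\mathsf T}b^t$, **do**
>
> 1. $x_0=\operatorname{Sweep}(0,c)$.
> 2. $a=(G+\tau I)^{-1}\Omega^{\mathsf T}\operatorname{Sweep}(c-Hx_0,0)$.
> 3. Output $\hat x^t=x_0+\operatorname{Sweep}(\Omega a,0)$.
>
> **end for**

### 3.3 Communication Upper Bound

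**Theorem 1** (Upper Bound)**.** *Let Assumptions 1 and 2 hold, with $\varepsilon\ge n^{-10}$ and $n\log n\le S\le n^2$. There is a protocol with memory $S$ that solves all $T$ tasks with probability $1-o(1)$ in*

$$O\Big(\min\Big\{T\sqrt\kappa\,\log n,\ \ Kn\log^2n+\frac{TKn\log^{5/2}n}{\sqrt S}\Big\}\Big)$$

*rounds. In each round, each client sends and receives $O(n\log n)$ bits. During the computation, the server uses $O(S)$ bits of working space and each client uses $O(n\log n)$.*

*Proof.* See Appendix A. □

### 3.4 Communication Lower Bound

**Theorem 2** (Lower Bound)**.** *Let $N\ge40$ and $\Lambda=n^{16/N}\log^5n$. Suppose that $\varepsilon\le1/n$, $\kappa\ge\Lambda^2$, and $1\le S\le n^2/\Lambda^2$. Consider a randomized protocol with memory $S$ that solves each task with probability at least $2/3$, on every instance satisfying Assumptions 1 and 2 with $K=1000$. Its cost satisfies*

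$$B\ \ge\ \frac n\Lambda\,\min\Big\{T\sqrt\kappa,\ \ n+\frac{Tn}{\sqrt S}\Big\}.$$

*This holds even if all labels are public in advance and working space within a task is unlimited.*

*Proof.* See Appendix C, with supporting lemmas in Appendix B. □

When $N\ge\log n$, we have $\Lambda=O(\log^5n)$, and the two theorems match.

**Corollary 1** (Square-Root Law)**.** *Let $\log n\le N\le n$, $K=1000$, $n^{-10}\le\varepsilon\le1/n$, $\kappa\ge\Lambda^2$, and $n\log n\le S\le n^2/\Lambda^2$. For every $T$, the optimal worst-case cost under Assumptions 1 and 2 is*

$$\widetilde\Theta\big(n\min\{T\sqrt\kappa,\ n+Tn/\sqrt S\}\big).$$

**Remark 1.** *Write $S=sn\log n$, so that $s$ counts stored vectors, and let $T\ge\sqrt S$. Up to logarithmic factors, auxiliary storage does not help until $s$ reaches $n/\kappa$. Beyond that point,*

$$(\text{vectors stored})\times(\text{vectors communicated per task})^2=\widetilde\Theta(n).$$

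*For $\kappa\ge n^2$, a single vector's worth of memory lowers the cost per task from about $n$ vectors to about $\sqrt n$.*

**Remark 2.** *In the hard instance, each active client holds a random rotation, and a task amounts to solving $(I-(1-\theta)g)x=e$ for the product $g$ of these rotations. A solution of typical length certifies that $e$ is almost orthogonal to every nearly fixed vector of $g$. If we plant $j$ random nearly fixed vectors, it is very unlikely that many such certificates exist. Lemma 4 shows that a short protocol cannot be this sensitive to the planting. Its success probability on $\widetilde O(j)$ tasks is then below $2^{-j^2}$, which $j^2$ bits of memory cannot overcome.*

## 4 Comparisons with Existing Works

**Table 1:** Vectors communicated per task for large $T$, in the setting of Corollary 1. Logarithmic factors are omitted.

| Method | Vectors kept between tasks | Vectors communicated |
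|---|---|---|
| Chebyshev iteration | $0$ | $\min\{\sqrt\kappa,n\}$ |
| Deflation with stored eigenvectors | $s$ | $\min\{\sqrt\kappa,n/s\}$ |
| Storing the Hessian | $n$ | $1$ |
| **Theorem 1** | $s$ | $\min\{\sqrt\kappa,\sqrt{n/s}\}$ |
| **Any protocol (Theorem 2)** | $s$ | at least $\min\{\sqrt\kappa,\sqrt{n/s}\}$ |

### 4.1 Algorithms

Algorithm 1 combines deflation (Nicolaides, 1987) with randomized range finding (Halko et al., 2011). Forming a small projected matrix without keeping the filtered basis also underlies low-storage filter diagonalization (Mandelshtam and Taylor, 1997). The new point is that this combination uses memory optimally among all protocols, in the setting of Corollary 1.

### 4.2 Lower Bounds

Tsitsiklis and Luo (1987) proved a lower bound of order $n\log(1/\varepsilon)$ bits for convex optimization. Arjevani and Shamir (2015) proved that $\sqrt\kappa$ rounds are necessary under a span assumption. Quadratic lower bounds for linear algebra are known for algebraic messages (Luo and Tsitsiklis, 1993), finite fields (Sun and Wang, 2012), exact solutions (Vempala et al., 2020), and matrix–vector queries (Braverman et al., 2020). These results do not involve memory.

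The trade-offs of Marsden et al. (2022), Blanchard (2024), and Menart et al. (2026) involve memory but count oracle queries. They do not apply when local computation is free. Beame et al. (1994) and Klauck et al. (2007) proved communication–space trade-offs for discrete problems such as matrix products. To our knowledge, Corollary 1 is the first unconditional trade-off of this kind for distributed least squares that is tight up to logarithms.

Several ideas in our proof have earlier sources. Guessing the memory at the start of a block follows Borodin and Cook (1982). Comparing the mass of rectangles under two distributions is the corruption method, as in Razborov (1992). Conditioning on over-concentrated marginals follows Göös et al. (2016). Mixing of group products was used for communication lower bounds by Gowers and Viola (2019).

## 5 Conclusion

For repeated least squares in the setting of Corollary 1, communication falls as the inverse square root of memory once memory exceeds about $n^2/\kappa$ bits. The result is asymptotic, its constants are large, and we report no experiments. We do not obtain a tight bound for two clients, a matching upper bound without Assumption 2, or a trade-off for a single task.

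## A Proof of Theorem 1

Fix a task and let $x^*=H^{-1}c$. Then $\|x^*\|\le Kn$ and $f^t(x)-\min f^t=\frac12\|A(x-x^*)\|^2$.

For the first bound, take $\theta=\max\{\kappa^{-1/2},1/(Kn)\}$. By (3), $\operatorname{Sweep}(0,c)$ is within $\tau Kn$ of $x^*$.

For the second bound, use Algorithm 1. Let the columns of $V$ be orthonormal eigenvectors for the $k$ smallest eigenvalues of $H$. Tropp (2011) proved that if

$$4\big(\sqrt k+\sqrt{8\log(kn')}\big)^2\log k\le\ell\le n',$$

where $n'$ is the order of the Hadamard matrix, then all $k$ singular values of $V^{\mathsf T}\Omega/\sqrt\ell$ are at least $0.4$, except with probability $O(1/k)$. Our parameters meet this condition. The event does not depend on the labels, and we assume that it holds.

Choose $a^\circ$ with $V^{\mathsf T}\Omega a^\circ=V^{\mathsf T}x^*$ and $\|a^\circ\|\le2.5\|x^*\|$. By (3), $x^*-x_0=Fx^*$. Since $x^*-\Omega a^\circ$ is orthogonal to $V$ and $\|\Omega\|\le n$,

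$$\|x^*-x_0-F\Omega a^\circ\|\le4n\tau\|x^*\|.$$

Step 2 solves the normal equations for minimizing $\|A(x^*-x_0-F\Omega a)\|^2+\tau\|a\|^2$. Comparison with $a^\circ$ gives

$$\|A(\hat x^t-x^*)\|^2\le(16n^2\tau^2+7\tau)(Kn)^2\le\varepsilon.$$

We next account for rounding. An error made in (2) is multiplied by $U_i(yI-H)$ for some $i\le d$, where $U_i$ is the Chebyshev polynomial of the second kind. This matrix has norm at most $(d+1)t_d=n^{O(1)}$. All other vectors and matrices in the algorithm, including $(G+\tau I)^{-1}$, also have norm $n^{O(1)}$. Hence $O(\log n)$ bits per number make the additional loss smaller than $\varepsilon/2$. No error is carried from one task to the next, since $G$ is never updated.

The stored data occupy $O(\ell^2\log n+n)\le S$ bits when $c_0$ is small. The server can perform Step 2 by Cholesky factorization in $O(S)$ bits, and a client computes its message in one pass over its rows. Initialization takes $O(\ell d)=O(Kn\log^2n)$ rounds. Each task takes $O(d)=O(Kn\log^{5/2}n/\sqrt S)$ rounds. □

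## B Supporting Lemmas for the Proof of Theorem 2

Appendices B and C use their own notation, independent of Algorithm 1. Let $m$ be sufficiently large and $J\ge40$. Set

$$\alpha=\tfrac12m^{-8/J},\qquad\lambda=\frac{\alpha^2m}{16},\qquad\eta=m^{-5},\qquad B_0=\frac{\alpha^2m^2}{1024}.$$

Then $\lambda\ge m^{3/5}/64$, so $e^{-\lambda}\le\alpha$. We write $\sigma$ for the uniform probability measure on a unit sphere, and $\sigma u$ for the mean of a function $u$. A *rectangle* in $SO(d)^J$ is a product of $J$ Borel sets.

Call a random rotation $h$ *dense* if, for every orthonormal pair $(x,x')$, the pair $(hx,hx')$ has density at most $e^\lambda$ with respect to the uniform measure on orthonormal pairs.

**Lemma 1.** *Let $h_1,\dots,h_J$ be independent dense rotations in dimension at least $m/4+1$. Let $u$ be a smooth positive function on the unit sphere with $\|\nabla u\|\le2m^7u$. For every unit vector $x$,*

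$$\tfrac12\sigma u\le\mathbb E\,u(h_J\cdots h_1x)\le2\,\sigma u.$$

*Proof.* Define $\mathcal K_i\phi(x)=\mathbb E\,\phi(h_ix)$. For a unit vector $x'\perp x$, the derivative of $\mathcal K_i\phi$ in direction $x'$ is $\mathbb E\langle\nabla\phi(h_ix),h_ix'\rangle$.

Split this expectation according to whether the inner product exceeds $\alpha\|\nabla\phi(h_ix)\|$. For a uniform pair, conditional on its first vector, the spherical cap bound gives this event probability at most $e^{-\alpha^2m/8}=e^{-2\lambda}$. The density of the actual pair is at most $e^\lambda$. Therefore, pointwise,

$$\|\nabla\mathcal K_i\phi\|\le\alpha\,\mathcal K_i\|\nabla\phi\|+\alpha\,\sigma\|\nabla\phi\|.$$

Let $v=\mathcal K_1\cdots\mathcal K_Ju$. Each $\mathcal K_i$ preserves constants and means, so iteration gives

$$\|\nabla v\|\le\alpha^J\big(\mathcal K_1\cdots\mathcal K_J\|\nabla u\|+2^J\sigma\|\nabla u\|\big)\le\frac2m\,(v+\sigma u).$$

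Thus $\log(v+\sigma u)$ varies by at most $2\pi/m$ over the sphere. The function $v$ equals its mean $\sigma u$ somewhere, which proves the claim. □

For $3m/4\le d\le m$ and unit vectors $x,y\in\mathbb R^d$, define

$$p(x,y)=\|x-(1-\eta)y\|^{-d},\qquad q(x,y)=p(x,y)\,e^{-m^7\|x-y\|^2/2}.$$

Both $\log p$ and $\log q$ are $2m^7$-Lipschitz in $y$ on the sphere. For $g\in SO(d)$, put

$$w(g)=\int p(x,gx)\,d\sigma(x),\qquad W(g)=\int q(x,gx)\,d\sigma(x).$$

Let $M=I-(1-\eta)g$ and let $\xi$ be a standard Gaussian vector. In polar coordinates, the direction of $M^{-1}\xi$ has density $\det(M)\|Mx\|^{-d}$ with respect to $\sigma$. In particular,

$$w(g)=1/\det\big(I-(1-\eta)g\big). \tag{4}$$

**Lemma 2.** *(a) Let $R_\varphi$ be rotation by $\varphi$ in a fixed plane, with $\varphi$ uniform. For every $g\in SO(d)$, we have $\mathbb E_\varphi W(R_\varphi g)\ge4\eta^4w(g)$.*

*(b) For Haar-distributed $g$ and every integer $j\ge1$, we have $\mathbb E\max\{1,w(g)^{-j}\}\le m^{j^2}$.*

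*Proof.* (a) First suppose that $\|gv-v\|\le\eta$ for some unit vector $v$. Then $\sigma_1(M)\le2\eta$. With probability at least $1/2$, both $\|\xi\|\le2\sqrt d$ and the component of $\xi$ along the corresponding left singular vector has magnitude at least $1/4$. On this event, the direction $x$ of $M^{-1}\xi$ satisfies $\|Mx\|\le16\eta\sqrt d$, and so $\|x-gx\|\le17\eta\sqrt d$. The exponential factor in $q$ is then at least $1/2$. Hence $W(g)\ge w(g)/4$.

Now let $g$ be arbitrary, and let $\Pi$ be the plane. By counting dimensions, there is a unit vector $v$ with $gv-v\in\Pi$. The components of $v$ and $gv$ in $\Pi$ have equal length, so $R_{\varphi_0}gv=v$ for some $\varphi_0$. With probability $\eta/\pi$ we have $|\varphi-\varphi_0|\le\eta$, and the preceding paragraph applies to $R_\varphi g$.

Replacing $g$ by $R_\varphi g$ changes $M$ by a matrix of rank at most two and norm at most two. Since $\|M^{-1}\|\le1/\eta$, equation (4) gives $w(R_\varphi g)\ge(\eta/3)^2w(g)$. Altogether,

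$$\mathbb E_\varphi W(R_\varphi g)\ge\frac{\eta^3}{36\pi}\,w(g)\ge4\eta^4w(g).$$

(b) We expose one column at a time, as in Bourgade et al. (2008). Let $\|L\|<1$. Write $g=g_0\operatorname{diag}(1,g')$, where $g_0$ depends only on the first column of $g$ and $g'$ is independent and Haar on $SO(d-1)$. Partition $D=Lg_0$ after its first row and column. The Schur complement formula gives

$$\det(I-Lg)=(1-D_{11})\det(I-L'g'),\qquad L'=D_{22}+\frac{D_{21}D_{12}}{1-D_{11}}.$$

For $a=D_{12}v/(1-D_{11})$, the matrix $D$ maps $(a,v)$ to $(a,L'v)$. Hence $\|L'\|<1$.

The entry $D_{11}$ is the inner product of a uniform unit vector with a fixed vector of norm at most one. Therefore $\mathbb E(1-D_{11})^j\le\mathbb Ee^{-jD_{11}}\le e^{j^2/(2d)}$. Induction, with the bound $2^j$ in dimension one, yields $\mathbb E\det(I-Lg)^j\le2^jd^{j^2/2}$. Take $L=(1-\eta)I$ and use (4). □

For a tuple $(g_1,\dots,g_J)$, we evaluate $w$ and $W$ at the product $g=g_J\cdots g_1$. Let $\mu$ be product Haar measure, and put

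$$\psi=\min\{w,1\}-\eta^{-4}W.$$

**Lemma 3.** *Every rectangle $\mathcal R\subset SO(d)^J$ satisfies $\mathbb E_\mu[\psi\mathbf 1_{\mathcal R}]\le e^{-2B_0}$.*

*Proof.* A *fiber of rank $r$* is a set

$$\{(g_1,\dots,g_J):g_iX_{i-1}=X_i\text{ for all }i\},$$

where $X_0,\dots,X_J$ are fixed orthonormal $r$-frames. Complete each $X_i$ to a matrix $O_i\in SO(d)$. On the fiber,

$$g_i=O_i\operatorname{diag}(I_r,h_i)O_{i-1}^{\mathsf T},\qquad g=O_J\operatorname{diag}(I_r,h_J\cdots h_1)O_0^{\mathsf T}. \tag{5}$$

We give the fiber the measure under which the $h_i$ are independent and Haar on $SO(d-r)$.

For a fiber, let $\beta$ be the supremum of

$$\mathbb E[\Phi\psi]\big/\sqrt{\mathbb E\Phi}$$

over products $\Phi=\prod_i\Phi_i(h_i)$ with $0\le\Phi_i\le1$ and $\mathbb E\Phi>0$. Let $\beta_r$ be the supremum of $\max\{\beta,0\}$ over fibers of rank $r$. Since $\psi\le1$, we have $\beta_r\le1$. We claim that

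$$\beta_r\le2e^{-\lambda/2}\beta_{r+2}\qquad(r\le d/2). \tag{6}$$

Fix a fiber of rank $r$ with $\beta>0$.

*The supremum is attained.* The ratio is at most $\sqrt{\mathbb E\Phi}$, so along a maximizing sequence $\mathbb E\Phi$ stays away from zero. Pass to weak-* limits of the factors $\Phi_i$. The function $\psi$ is continuous, and hence is a uniform limit of finite sums of product functions. Both expectations therefore converge. Let $\Phi$ be a maximizer and put $a=\mathbb E\Phi$.

*Some factor is not dense.* Under the density $\Phi/a$, the $h_i$ are independent. Suppose that all are dense. Fix $x$ and use (5) to apply Lemma 1 to $p(x,gx)$ and $q(x,gx)$. Integrating over $x$ gives

$$\mathbb E[\Phi w]\le2a\,\mathbb Ew,\qquad\mathbb E[\Phi W]\ge\tfrac12a\,\mathbb EW.$$

The unweighted law of $g$ on the fiber is invariant under left rotations in a plane orthogonal to $X_J$. Lemma 2(a) therefore gives $\mathbb EW\ge4\eta^4\mathbb Ew$. It follows that $\mathbb E[\Phi\psi]\le0$, a contradiction.

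*Conditioning.* There are thus an index $i$ and an orthonormal pair $X$ such that, under $\Phi/a$, the density $\gamma$ of $Y=h_iX$ exceeds $e^\lambda$ on a set $\mathcal Y$ of positive measure. Put

$$\Phi'=\Phi\,\mathbf 1\{Y\in\mathcal Y\},\qquad a'=\mathbb E\Phi'=a\int_{\mathcal Y}\gamma>0.$$

The function $\Phi-\Phi'$ is also a product, so

$$\mathbb E[\Phi'\psi]\ge\beta\sqrt a-\beta\sqrt{a-a'}\ge\frac{\beta a'}{2\sqrt a}. \tag{7}$$

Now condition on $Y$, on its successive images under $h_{i+1},\dots,h_J$, and on the successive preimages of $X$ under $h_{i-1},\dots,h_1$. Under the unweighted measure, this leaves a fiber $\mathcal F'$ of rank $r+2$ with its own Haar measure. We have $\mathbb E[\Phi\mid Y]=a\gamma(Y)$. The definition of $\beta_{r+2}$ and Jensen's inequality give

$$\begin{aligned}\mathbb E[\Phi'\psi]&\le\beta_{r+2}\,\mathbb E\Big[\mathbf 1\{Y\in\mathcal Y\}\sqrt{\mathbb E[\Phi\mid\mathcal F']}\Big]\\&\le\beta_{r+2}\int_{\mathcal Y}\sqrt{a\gamma}\ \le\ \beta_{r+2}e^{-\lambda/2}\frac{a'}{\sqrt a}.\end{aligned}$$

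Together with (7), this proves (6). Applying (6) $\lfloor d/4\rfloor\ge m/8$ times gives $\beta_0\le e^{-\lambda m/32}=e^{-2B_0}$. Finally, take $\Phi=\mathbf 1_{\mathcal R}$. □

**Lemma 4.** *For $1\le j\le m/4$, there is a distribution $\nu_j$ on $SO(m)^J$ with the following properties.*

*(a) It can be coupled with a uniform orthonormal $j$-frame $V$ so that $\|gV-V\|\le j/m^2$, except with probability $e^{-m^2}$.*

*(b) Every disjoint union $\mathcal S$ of at most $2^{B_0}$ rectangles satisfies*

$$\mu(\mathcal S)\le m^{27j^2}\max\{\nu_j(\mathcal S),e^{-B_0}\}^{1/3}.$$

*Proof.* In dimension $d$, let $Z=\int q(x,y)\,d\sigma(y)=\mathbb E_\mu W$. The Poisson kernel formula gives $\mathbb E_\mu w=1/(2\eta-\eta^2)$. With Lemma 2(a), this implies $\eta^4\le Z\le1/\eta$.

One *planting step* is as follows. Draw independent uniform unit vectors $x_0,\dots,x_{J-1}$, and draw $x_J$ with density $q(x_0,\cdot)/Z$. Then draw the tuple from the fiber $\{g_ix_{i-1}=x_i\text{ for all }i\}$. The resulting tuple has density $W/Z$ with respect to $\mu$. Moreover,

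$$\Pr\big[\|x_J-x_0\|>m^{-2}\big]\le\eta^{-5}e^{-m^3/2}. \tag{8}$$

Let $R$ be the planar rotation taking $x_0$ to $x_J$, so that $\|R-I\|=\|x_J-x_0\|$. In (5), choose $O_J=RO_0$. Then

$$g=R\,O_0\operatorname{diag}(1,h_J\cdots h_1)O_0^{\mathsf T}.$$

Start in dimension $m$. Instead of drawing the $h_i$ from Haar measure, apply a planting step to them in dimension $m-1$, and continue. Let $\nu_i$ be the law after $i$ steps, with $\nu_0=\mu$.

After $j$ steps, $g$ is the product of $j$ planar rotations and a rotation that fixes a uniform $j$-frame $V$. Part (a) follows from (8) and a union bound.

For (b), sum Lemma 3 over the rectangles of $\mathcal S$:

$$\mathbb E_\mu[\min\{w,1\}\mathbf 1_{\mathcal S}]\le\eta^{-4}Z\,\nu_1(\mathcal S)+e^{-B_0}\le m^{25}\big(\nu_1(\mathcal S)+e^{-B_0}\big).$$

Hölder's inequality and Lemma 2(b) give

$$\mu(\mathcal S)\le m^{j+25}\big(\nu_1(\mathcal S)+e^{-B_0}\big)^{j/(j+1)}. \tag{9}$$

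In the coordinates (5), a rectangle restricts to a rectangle on each fiber. Hence (9) also holds conditionally on the first $i$ planting steps. By concavity, it holds with $(\mu,\nu_1)$ replaced by $(\nu_i,\nu_{i+1})$.

Put $u_i=\max\{\nu_i(\mathcal S),e^{-B_0}\}\le1$. Then $u_i\le m^{27j}u_{i+1}^{j/(j+1)}$. Iterate $j$ times and use $(j/(j+1))^j\ge1/3$. □

## C Proof of Theorem 2

**Parameters.** Use $J=\min\{N,\lceil\log n\rceil\}$ active clients. The others hold no data and can be simulated by the server. Let $m$ be the largest even integer at most $n/J$, and set

$$j=\Big\lceil\max\Big\{10^8,\ \frac{2\cdot10^8\,n}{\sqrt\kappa},\ \min\{T,\sqrt S\}\Big\}\Big\rceil,\qquad\theta=\frac{j}{10^8m},\qquad k=8\lceil1000j\log m\rceil.$$

The hypotheses give $j=O(n/\Lambda)$ and $B_0=\Omega(n^{2-16/N}/\log^2n)$. Consequently, for large $n$,

$$\frac1m\le\theta\le\frac12,\qquad2k\le m,\qquad kJm\log m=o(B_0). \tag{10}$$

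**The instance.** Let $g_1,\dots,g_J$ be independent and Haar on $SO(m)$. Put $g=g_J\cdots g_1$ and $\rho=(1-\theta)^{1/J}$. The model consists of blocks $x_1,\dots,x_J\in\mathbb R^m$. For a standard basis vector $e\in\mathbb R^m$, the local losses are

$$\tfrac18\|x_{i+1}-\rho g_ix_i\|^2\quad(i<J),\qquad\tfrac18\|x_1-\rho g_Jx_J-e\|^2\quad(i=J).$$

Client 1 also holds identity rows with zero labels for the remaining $n-Jm$ coordinates. Tasks cycle through the standard basis vectors $e$.

Apart from the identity rows and the order of rows, $A=(I-\rho Q)/2$. Here $Q$ is an orthogonal block-cyclic matrix whose eigenvalues are the $J$-th roots of those of $g$. Assumption 1 holds because $(1-\rho)/2\ge\theta/(2J)\ge\kappa^{-1/2}$.

The eigenangles $\varphi_1\le\dots\le\varphi_{m/2}$ of $g$ in $[0,\pi]$ form a determinantal process with one-point density at most $m/\pi$ (Meckes, 2019, Chapter 3). Hadamard's inequality gives $\Pr[\varphi_l\le\varphi]\le(m\varphi/\pi)^l/l!$. By a union bound, with probability at least $0.99$,

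$$\varphi_l\ge\frac{l}{100m}\quad\text{for all }l. \tag{11}$$

On this event, at most $200n\varphi$ eigenvalues of $Q$ have angle in $[-\varphi,\varphi]$. For $1/2\le r\le1$ and $|\varphi|\le\pi$,

$$|1-re^{\mathrm i\varphi}|^2\ge(1-r)^2+\varphi^2/5. \tag{12}$$

Thus Assumption 2 holds with $K=1000$.

Let $M=I-(1-\theta)g$. Conditional on eigenvalues satisfying (11), conjugation invariance and (12) give

$$\mathbb E\|M^{-1}e\|^2\le\frac2m\int_0^\infty\frac{dl}{\theta^2+l^2/(5\cdot10^4m^2)}\le\frac{1000}\theta.$$

Hence $\|M^{-1}e\|^2\le10^5/\theta$ with conditional probability at least $0.99$.

The minimum loss is zero. If a task is solved, summing the residuals around the cycle shows that the first block $\hat x_1$ of the output satisfies

$$\|M\hat x_1-e\|\le\sqrt{8J\varepsilon}\le3\sqrt\theta.$$

Since $\|M^{-1}\|\le1/\theta$, each task has probability at least $0.6$ of satisfying both this inequality and $\|\hat x_1\|\le400/\sqrt\theta$.

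**Verification.** An output can be tested with $O(Jm\log m)$ bits. The server checks that $\|\hat x_1\|\le400/\sqrt\theta$. It then passes $\hat x_1$ through the clients in order, with rounding, to estimate $\|M\hat x_1-e\|$ within $\sqrt\theta$. The output *passes* if the norm check holds and the estimate is at most $4\sqrt\theta$. Each task passes with probability at least $0.6$. On every input, passing implies

$$\|\hat x_1\|\le400/\sqrt\theta,\qquad\|M\hat x_1-e\|\le5\sqrt\theta. \tag{13}$$

Consider a deterministic protocol that produces and tests outputs for $k$ distinct basis vectors, using at most $B_0$ bits. Say that it *accepts* if at least $k/4$ outputs pass. Its accepting inputs form a disjoint union $\mathcal S$ of at most $2^{B_0}$ rectangles. We claim that

$$\mu(\mathcal S)\le2m^{-100j^2}. \tag{14}$$

**Proof of (14).** Draw the input from $\nu_j$, with its frame $V=(v_1,\dots,v_j)$. Except with probability $e^{-m^2}$, we have $\|V^{\mathsf T}M\|\le\theta+j/m^2\le2\theta$. By (13), every passing task then satisfies

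$$\|V^{\mathsf T}e\|\le5\sqrt\theta+2\theta\cdot400/\sqrt\theta\le1000\sqrt\theta.$$

Acceptance therefore gives a matrix $E$, formed from $k/4$ of the $k$ basis vectors, with

$$\sum_{l=1}^j\|E^{\mathsf T}v_l\|^2\le\frac{jk}{400m}.$$

At least $j/2$ of these terms are at most $k/(200m)$.

Fix $E$ and condition on $v_1,\dots,v_{l-1}$. The vector $v_l$ is uniform on the unit sphere of their orthogonal complement. This complement contains a subspace of the range of $E$ of dimension $k/8$.

For a uniform unit vector in $\mathbb R^D$ and $0<\delta<1$, the squared projection on a fixed $r$-dimensional subspace is at most $\delta r/D$ with probability at most $\exp(\frac r2(1+\log\delta))$ (Dasgupta and Gupta, 2003, Lemma 2.2). Taking $r=k/8$ and $\delta=0.04$ gives

$$\Pr\Big[\|E^{\mathsf T}v_l\|^2\le\frac k{200m}\ \Big|\ v_1,\dots,v_{l-1}\Big]\le\exp(-k/8).$$

A union bound over $E$ and over the set of indices $l$ yields

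$$\nu_j(\mathcal S)\le2^{k+j}\exp(-jk/16)+\exp(-m^2)\le2\exp(-jk/20).$$

By (10), $jk\le B_0$. Lemma 4(b) now gives $\mu(\mathcal S)\le2m^{27j^2}\exp(-jk/60)$. Since $k\ge8000j\log m$, this proves (14).

**Removing the memory.** Suppose that the given protocol has cost $B\le TB_0/(40Jk)$. Among any $k$ tasks, the expected number that pass is at least $0.6k$. Hence at least $k/4$ pass with probability at least $0.46$.

*Case $T<k$.* Run the protocol $\lceil k/T\rceil$ times from its initial state, on distinct basis vectors, and test the first $k$ outputs. The runs use at most $2JBk/T\le B_0/2$ bits. By (10), the tests use at most $B_0/2$. Fixing the randomness gives a deterministic protocol that accepts with probability at least $0.46$, contradicting (14).

*Case $T\ge k$.* Since $T>j\ge\min\{T,\sqrt S\}$, we have $S\le j^2$. Divide the tasks into $\lfloor T/k\rfloor$ blocks of $k$ consecutive tasks, ignoring any remainder. In some block, the active clients communicate at most $2JBk/T\le B_0/20$ bits in expectation. By Markov's inequality, with probability at least $1/3$ this block uses at most $B_0/2$ bits and at least $k/4$ of its outputs pass.

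There are at most $2^S$ memory states at the start of the block. We can therefore fix the randomness and one state so that, with probability at least $2^{-S}/3$ over the input, the block starts in that state and the preceding event occurs. Run the block from this fixed state on every input, reject if it exceeds $B_0/2$ bits, and test its outputs. This deterministic protocol accepts with probability at least $2^{-j^2}/3$, again contradicting (14).

Thus

$$B>\frac{TB_0}{40Jk}=\Omega\Big(\frac{Tn^{2-16/N}}{j\log^4n}\Big).$$

Finally, $j=O(\max\{n/\sqrt\kappa,\min\{T,\sqrt S\}\})$, so

$$\frac{Tn}{j}=\Omega\Big(\min\Big\{T\sqrt\kappa,\ n+\frac{Tn}{\sqrt S}\Big\}\Big).$$

The remaining factor $\log n$ in $\Lambda$ absorbs the absolute constants for large $n$, which completes the proof. □
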